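# Parametric Correlations of Eigenfunctions from the Level Diagram of a Gaussian Matrix Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $H(x)=H_1\cos x+H_2\sin x$, with $H_1,H_2$ independent $N\times N$ GOE or GUE matrices, we find the exact law of the eigenfunctions given the whole diagram of energy levels. The diagram is an algebraic curve, and the eigenfunctions, up to a change of basis, are a point of its Jacobian. In the unitary case this point is uniform on a real torus, and a mean squared overlap equals the probability that a Brownian path in the complex parameter plane continues one level into the other. In the orthogonal case the point is a real half-period, with probability proportional to the fourth power of the theta function. We deduce that the orthogonal projection correlator is positive for $0\le x<\pi$. For bulk levels and $0\le x\le\pi/2$ it lies between $\exp(-C\sqrt N x)$ and $C\exp[-c(\sqrt N x)^{2/3}]$, uniformly in $N$. The upper bound also holds in the unitary case.

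---

When a chaotic or disordered system depends on a parameter, its levels trace out a diagram of avoided crossings whose statistics are described by random matrix theory [1]. Alhassid and Attias [2] extended this description to eigenfunctions. Their reference model is the gaussian process

$$H(x)=H_1\cos x+H_2\sin x, \tag{1}$$

where $H_1,H_2$ are independent matrices from the orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble. We take the off-diagonal variance to be $1/N$, and write $E_1(x)<\dots<E_N(x)$ and $\psi_i(x)$ for the levels and normalized eigenfunctions. Two correlators were singled out in [2], the overlap and the projection correlator:

$$o_i(x)=\overline{|\langle\psi_i(x)|\psi_i(0)\rangle|^2},\qquad p_i(x)=\overline{\langle\psi_i(x)|\psi_i(0)\rangle}. \tag{2}$$

The phase is fixed by $\langle\psi_i|\partial_x\psi_i\rangle=0$, which for $\beta=1$ means that the sign is kept continuous. By rotation invariance, $p_i/N$ is the correlation of the component of $\psi_i$ along any fixed unit vector.

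Both functions were obtained in [2] by simulation. Short-distance expansions and a Brownian model followed [3]. For $\beta=2$, squared overlaps can be computed from unitary group integrals [4], and at separations beyond the microscopic scale there are asymptotic formulas and rigorous bounds [5]. The methods of [4,5] use only the two matrices $H(0)$ and $H(x)$. They do not reach $p_i$, whose sign depends on the whole path between them. To our knowledge, neither the positivity of $p_i$ nor any decay faster than that implied by $|p_i|\le\sqrt{o_i}$ has been proved.

Here we determine the law of all the eigenfunctions of (1), at all parameter values and at finite $N$, conditionally on the level diagram (Theorem 1). Every basis-independent eigenfunction correlator thereby becomes the average of an explicit functional of the levels. We then evaluate the unitary overlap (Theorem 2) and both orthogonal correlators (Theorem 3). Finally we prove inequalities between $p_i$ and the squared overlaps (Theorem 4), which give the decay of $p_i$ uniformly in $N$ (Theorem 5).

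Let $N\ge3$. We condition on $H_2$ and work in its eigenbasis. With $t=\tan x$ and $\lambda=E/\cos x$, knowing the level diagram is the same as knowing the polynomial

$$F(t,\lambda)=\det(\lambda-H_1-tH_2).$$

We write $\mathbb E_F$ for the average given $F$. The projective curve $\Sigma=\{F=0\}$ meets the line at infinity in distinct points $\infty_1,\dots,\infty_N$. It is almost surely smooth, by Bertini's theorem and because matrices of corank two have codimension at least three. Its genus is $g=(N-1)(N-2)/2$. Smoothness implies that levels never cross. The real points of $\Sigma$ are exactly those with $t$ real or infinite, and they bound the half $\Sigma_+=\{\operatorname{Im}t>0\}$.

Let $\iota$ be complex conjugation on $\Sigma$. Choose a canonical homology basis whose $a$-cycles span the classes reversed by $\iota$. Let $\omega=(\omega_1,\dots,\omega_g)$ be the normalized holomorphic differentials, $\tau$ the period matrix, and

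$$\theta(\xi)=\sum_{n\in\mathbb Z^g}\exp(i\pi\, n\cdot\tau n+2\pi i\,n\cdot\xi).$$

Then $\iota^*\omega=-\bar\omega$, so $\omega/dt$ is imaginary at real points and $2\operatorname{Re}\tau$ is an integer matrix. Its diagonal is even because the real locus divides $\Sigma$ [6]. Hence the coefficients $\exp(i\pi n\cdot\tau n)$ are real.

We use four classical facts.

**(A)** [7,8] The points $\xi$ of the Jacobian $\mathbb C^g/(\mathbb Z^g+\tau\mathbb Z^g)$ label the line bundles $\mathcal N_\xi$ of degree $g-1$. The bundles that have sections form the reduced irreducible divisor $\Theta=\{\theta=0\}$. If $D$ is effective of degree at least $g$, the determinant of $H^0(\mathcal N_\xi(D))\to\mathcal N_\xi(D)|_D$ is a local equation for $\Theta$.

Let $\mathcal E$ be the prime form. Then $B=d_Pd_Q\log\mathcal E$ is the unique bidifferential with zero $a$-periods whose only singularity is $dz\,dz'/(z-z')^2$ on the diagonal. Its $b$-periods are $2\pi i\omega$. For $\xi\notin\Theta$ the Szegő kernel

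$$S_\xi(P,Q)=\frac{\theta(\xi+\int_Q^P\omega)}{\theta(\xi)\,\mathcal E(P,Q)}\sim\frac{\sqrt{dz_P\,dz_Q}}{z_P-z_Q}$$

is a section of $\mathcal N_\xi$ in $P$ and of $\mathcal N_{-\xi}$ in $Q$. It satisfies

$$-S_\xi(P,Q)S_\xi(Q,P)=B(P,Q)+\omega(P)\cdot\nabla^2\log\theta(\xi)\,\omega(Q). \tag{3}$$

**(B)** [9] The complex matrices $A$ with $\det(\lambda-A-tH_2)=F$, up to diagonal conjugation, correspond one to one to the points $\xi\notin\Theta$. Transposition is $\xi\mapsto-\xi$. Put

$$k_\xi(P,Q)=(t_P-t_Q)\,S_\xi(P,Q)\big/\sqrt{dt_P\,dt_Q},$$

which has finite limits over $t=\infty$. At $R=(t,\lambda)\in\Sigma$, the matrix $A+tH_2$ has right and left eigenvectors

$$r_a(R)=c_a\,k_\xi(\infty_a,R),\qquad l_a(R)=c_a^{-1}k_\xi(R,\infty_a),\qquad l(P)\,r(Q)=k_\xi(P,Q), \tag{4}$$

with constants $c_a$. The eigenprojector is $\Pi(R)=r(R)l(R)$. The $S_\xi(\cdot,\infty_a)$ form a basis of the sections of $\mathcal L_\xi=\mathcal N_\xi(\infty_1+\dots+\infty_N)$. On $\mathbb P^2$ this bundle is the cokernel of $M=\lambda-A-tH_2:\mathcal O(-1)^N\to\mathcal O^N$.

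**(C)** [10] The classes that contain a hermitian matrix fill exactly one connected component of the fixed set of the involution of the Jacobian induced by $A\mapsto A^\dagger$. This component does not meet $\Theta$.

**(D)** [11] The flow $\dot A=i[H_2,\Pi(R)]$ preserves $F$ and moves $\xi$ with the constant velocity $\pm i\,\omega(R)/dt$. The sign will not matter.

The involution in (C) has linear part $\xi\mapsto\bar\xi$, so the component is a translate of $\mathbb T=\mathbb R^g/\mathbb Z^g$. It is stable under $\xi\mapsto-\xi$, so it equals $\tau n/2+\mathbb T$ for some $n\in\mathbb Z^g$. Unless $n$ is even, this set contains an odd half-period, where $\theta$ vanishes. The component is therefore $\mathbb T$ itself. There $\theta$ is real, has no zeros and has mean one, so it is positive.

Since $F$ is irreducible, only scalars commute with both $A$ and $H_2$. Two hermitian matrices in one class are therefore conjugate by phases, and two real symmetric ones by signs. The real symmetric matrices correspond to the $2^g$ half-periods $\mathbb T_2=\frac12\mathbb Z^g/\mathbb Z^g$, with $2^{N-1}$ matrices for each. Thus $F$ and $\xi$ determine all the eigenfunctions of (1), up to one change of basis.

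**Theorem 1.** *Condition on the level diagram $F$. For $\beta=2$ the point $\xi$ is uniform on $\mathbb T$. For $\beta=1$,*

$$\Pr(\xi\mid F)=\frac{\theta(\xi)^4}{\sum_{\xi'\in\mathbb T_2}\theta(\xi')^4},\qquad \xi\in\mathbb T_2. \tag{5}$$

*Proof for $\beta=2$.* Fix $j$ and a real $t$, and let $R=(t,\lambda_j(t))$. The projector $\Pi(R)$ is the gradient of $\lambda_j(t)$ with respect to $H_1$. The map $X\mapsto i[H_2,X]$ is antisymmetric on hermitian matrices. Hence the flow (D) has zero divergence. It also preserves $F$, and with it the gaussian density.

Each conditional Fourier coefficient $\mathbb E_F\,e^{2\pi i n\cdot\xi}$ is therefore unchanged on multiplication by $\exp(2\pi s\,n\cdot\omega(R)/dt)$. Almost surely this holds for all rational $s$ and $t$ at once. For $n\ne0$ the differential $n\cdot\omega$ has finitely many zeros, so the coefficient vanishes.

*Proof for $\beta=1$.* The top-degree part of $F$ is fixed by $H_2$. The remaining coefficients number $d=N(N+1)/2$, as do the entries of $H_1$. The gaussian density is constant on the fibres of $H_1\mapsto F$. Each preimage thus has conditional probability proportional to $1/|J|$, where $J$ is the Jacobian determinant of this map. We compute $J$ in three steps.

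First, choose finite points $R_1,\dots,R_d$ of $\Sigma$ with $\partial_\lambda F\neq0$, such that no nonzero polynomial of degree less than $N$ vanishes at all of them. This is possible because $F$ is irreducible. At such a point

$$\delta F(R)=-\partial_\lambda F(R)\operatorname{Tr}[\Pi(R)\,\delta H_1].$$

For $\xi\in\mathbb T_2$ the kernel $k_\xi$ is symmetric, so the symmetry of $H_1$ forces $c_a=\pm c_b$ in (4). Up to a factor that does not depend on $\xi$, we obtain $|J|=|\Delta(\xi)|$, where

$$\Delta(\xi)=\det\big[S_\xi(R_\nu,\infty_a)\,S_\xi(R_\nu,\infty_b)\big]_{\nu;\,a\le b}.$$

With lifts of the points fixed, $\Delta$ is meromorphic on $\mathbb C^g$. It is $\mathbb Z^g$-periodic, and it is multiplied by a constant under each shift $\xi\mapsto\xi+\tau n$.

Second, for every complex $\xi\notin\Theta$ the products $S_\xi(\cdot,\infty_a)S_\xi(\cdot,\infty_b)$, $a\le b$, form a basis of $H^0(\mathcal L_\xi^2)$. To see this, consider the complex on $\mathbb P^2$

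$$0\to\Lambda^2\mathbb C^N\otimes\mathcal O(-2)\to\mathbb C^{N\times N}\otimes\mathcal O(-1)\to \operatorname{Sym}^2\mathbb C^N\otimes\mathcal O\to\mathcal L_\xi^2\to0,$$

with maps $K\mapsto KM^T$, $X\mapsto MX+X^TM^T$ and $Y\mapsto lYl^T$. Locally $M$ is equivalent to $\operatorname{diag}(1,\dots,1,F)$, and in that form exactness can be read off entry by entry. The sheaves $\mathcal O(-1)$ and $\mathcal O(-2)$ have no cohomology on $\mathbb P^2$. Hence $\operatorname{Sym}^2\mathbb C^N\to H^0(\mathcal L_\xi^2)$ is an isomorphism.

Third, the bundle $\mathcal L_\xi^2(-\sum R_\nu)$ has degree $N(N-1)-d=g-1$. It therefore equals $\mathcal N_{2\xi+\gamma}$ for a constant $\gamma$. By the second step and (A), $\Delta(\xi)/\theta(2\xi+\gamma)$ has no zeros or poles off $\Theta$. Since $\Theta$ is irreducible,

$$\Delta(\xi)=u(\xi)\,\theta(2\xi+\gamma)\,\theta(\xi)^{-m}$$

for an integer $m$ and an entire function $u$ without zeros.

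Under each period, $\log u$ changes by an affine function, so its Hessian is constant. As $u$ is $\mathbb Z^g$-periodic, $u=u_0e^{2\pi i\ell\cdot\xi}$ with $\ell\in\mathbb Z^g$. Under $\xi\mapsto\xi+\tau n$ the two theta factors together acquire a constant times $e^{2\pi i(m-4)n\cdot\xi}$. Hence $m=4$, and

$$|\Delta(\xi)|=|u_0\,\theta(\gamma)|\;\theta(\xi)^{-4}\qquad(\xi\in\mathbb T_2).$$

Finally, at a half-period $\mathcal L_\xi^2=\mathcal O_\Sigma(N-1)$, so $\theta(\gamma)\ne0$ by the choice of the $R_\nu$. This proves (5). ∎

Three comments belong here. First, the gaussian weight entered only as a function of $F$. Theorem 1 and the conditional statements below hold for any fixed $H_2$ with simple spectrum and any density of $H_1$ that depends only on the level diagram. Second, the unitary case is Liouville's theorem for a classical integrable system. The orthogonal case has no such flow. That a diagram has $2^g$ real symmetric realizations is known from [10]; their weights (5) appear to be new. Third, the second step says in particular that the curve traced by an eigenvector lies on no quadric. The equations of this curve are studied in [12].

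We now apply Theorem 1 to the correlators (2). For real points $P,Q$, the squared overlap is $\operatorname{Tr}\Pi(P)\Pi(Q)=k_\xi(P,Q)k_\xi(Q,P)$. By (3),

$$|\langle\psi(P)|\psi(Q)\rangle|^2\,\frac{dt_P\,dt_Q}{(t_P-t_Q)^2}=B(P,Q)+\omega(P)\cdot\nabla^2\log\theta(\xi)\,\omega(Q). \tag{6}$$

In the complex $t$-plane the levels are branches of one algebraic function, and they are exchanged around its branch points. Continuation along a path between two real points therefore permutes them.

**Theorem 2.** *Let $\beta=2$, and let $t=\tan x$ and $t'=\tan x'$ be distinct, with $|x|,|x'|<\pi/2$. Take a Brownian excursion from $t$ to $t'$ in the upper half-plane, independent of the matrices, and let $\sigma$ be the permutation of the levels that it produces. Then*

$$\mathbb E_F\,|\langle\psi_i(x)|\psi_j(x')\rangle|^2=\Pr\big(\sigma(i)=j\mid F\big). \tag{7}$$

*Proof.* Let $P=(t,\lambda_i(t))$ and $Q=(t',\lambda_j(t'))$. The last term of (6) averages to zero over $\mathbb T$. The left side of (7) is therefore $(t-t')^2B(P,Q)/dt\,dt'$.

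Let $G(R,R')\sim-\frac1{2\pi}\log|z-z'|$ be the Dirichlet Green function of $\Sigma_+$, extended to $\Sigma$ so as to be odd in each variable. The bidifferential $-4\pi\,\partial_R\partial_{R'}G$ has the same singularity as $B$. The form $*d_RG$ is invariant under $\iota$ and has periods $\pm1$ around its two poles. For an $a$-cycle, $a+\iota a$ is homologous to zero, so $2\oint_a*d_RG$ is an integer. It is thus locally constant in $R'$, and the $a$-periods of $\partial_R\partial_{R'}G$ vanish. Hence $B=-4\pi\,\partial_R\partial_{R'}G$. On the boundary this reads $B/dt\,dt'=\pi\,\partial_n\partial_{n'}G$, where the derivatives are in $\operatorname{Im}t$ and $\operatorname{Im}t'$.

Now start a Brownian motion at $t+i\varepsilon$ and lift it to $\Sigma_+$ from the point $P_\varepsilon$ near $P$. It avoids the branch points, and by conformal invariance the lift exits with density $\partial_{n'}G(P_\varepsilon,Q)$. Given that the planar path exits at $t'$, the lift exits at $Q$ with probability

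$$\partial_{n'}G(P_\varepsilon,Q)\;\frac{\pi[(t-t')^2+\varepsilon^2]}{\varepsilon}.$$

As $\varepsilon\to0$ the conditioned path becomes the excursion, and this probability tends to $(t-t')^2B/dt\,dt'$. ∎

Read in the other direction, (7) turns the overlap formulas of [4] into exact statements about the monodromy of random matrix pencils, a subject studied in [13].

For the projection correlator, let $I$ be the arc of level $i$ over $[x_0,x_1]\subset(-\pi/2,\pi/2)$, running from $Q$ to $P$. We also write $I$ for its range $[t_Q,t_P]$ in $t$. Define

$$v=\int_I\omega,\qquad \log\kappa=\frac12\iint_{I\times I}\Big[B-\frac{dt\,dt'}{(t-t')^2}\Big]. \tag{8}$$

Both depend only on the levels. The vector $v$ is imaginary, and $\log\kappa$ is real by (6).

Integrating $B=d_Pd_Q\log\mathcal E$ over $I\times I$ gives $k_\xi(P,Q)=\kappa\,\theta(\xi+v)/\theta(\xi)$. By (4), $l\,dr=-\omega\cdot\nabla\log\theta(\xi)$. Passing to the gauge in which $l\,dr=0$, we find

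$$\langle\psi_i(x_1)|\psi_i(x_0)\rangle=\mathcal P(\xi):=\kappa\,\frac{\theta(\xi+v)}{\theta(\xi)}\,e^{-v\cdot\nabla\log\theta(\xi)}. \tag{9}$$

At a point of $\mathbb T_2$ the gradient vanishes.

**Theorem 3.** *For $\beta=1$, with sums over $\xi\in\mathbb T_2$,*

$$\mathbb E_F\langle\psi_i(x_1)|\psi_i(x_0)\rangle^2=\kappa^2\,\frac{\sum\theta(\xi)^2\,\theta(\xi+v)^2}{\sum\theta(\xi)^4},\qquad 
\mathbb E_F\langle\psi_i(x_1)|\psi_i(x_0)\rangle=\kappa\,\frac{\sum\theta(\xi+v/2)^4}{\sum\theta(\xi)^4}. \tag{10}$$

*All the theta values here are real.*

*Proof.* Reality holds term by term in the theta series. The first formula follows from (5) and (9). The second needs in addition a form of Riemann's quartic identity,

$$\sum_{\xi\in\mathbb T_2}\theta(\xi)^3\,\theta(\xi+z)=\sum_{\xi\in\mathbb T_2}\theta(\xi+z/2)^4. \tag{11}$$

To check it, expand $\prod_{a=1}^4\theta(\xi+z_a)$. The sum over $\xi$ keeps the terms with $n_1+n_2+n_3+n_4\in2\mathbb Z^g$. This set is preserved by the orthogonal involution

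$$n\mapsto\tfrac12\,(n_1+n_2+n_3+n_4,\;\,n_1+n_2-n_3-n_4,\;\,n_1-n_2+n_3-n_4,\;\,n_1-n_2-n_3+n_4),$$

which sends $(z,0,0,0)$ to $(z/2,z/2,z/2,z/2)$. ∎

The exponent four in (5) is exactly the one to which (11) applies. It turns an average of quantities of both signs into a sum of nonnegative terms, which can be estimated one at a time.

The rest of the paper carries out this estimate. The relevant measure of how much the eigenfunction rotates along the arc is

$$\mathcal D=\int_{x_0}^{x_1}\!\!\int_{x_0}^{x_1}\frac{1-|\langle\psi_i(y)|\psi_i(y')\rangle|^2}{\sin^2(y-y')}\,dy\,dy'. \tag{12}$$

In the variable $t$, the measure $dy\,dy'/\sin^2(y-y')$ is $dt\,dt'/(t-t')^2$.

**Theorem 4.** *For $\beta=1$,*

$$\exp\big(-\tfrac12\,\mathbb E_F\mathcal D\big)\;\le\;\mathbb E_F\langle\psi_i(x_1)|\psi_i(x_0)\rangle\;\le\;\mathbb E_F\,e^{-2\mathcal D/\pi^2}. \tag{13}$$

*In particular, for every level of the orthogonal process (1) and $0\le x<\pi$,*

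$$p_i(x)\;\ge\;\exp\Big[-\int_0^x(x-y)\,\frac{1-o_i(y)}{\sin^2y}\,dy\Big],\qquad p_i(x)>0. \tag{14}$$

*For $\beta=2$,*

$$\big|\mathbb E_F\langle\psi_i(x_1)|\psi_i(x_0)\rangle\big|\le\mathbb E_F\,e^{-\mathcal D/(2\pi)}. \tag{15}$$

The upper bounds rest on a deterministic lemma about

$$Z(\alpha)=\kappa^{\alpha^2}\,\frac{\theta(\xi+\alpha v)}{\theta(\xi)}.$$

Its proof uses the known solution of Riemann–Hilbert problems by Szegő kernels and theta functions [14].

**Lemma 1.** *For $\xi\in\mathbb T$ and $0<\alpha<\frac12$ we have $Z(\alpha)\ne0$ and*

$$\frac{d}{d\alpha}\log|Z(\alpha)|\le-\frac{\sin2\pi\alpha}{2\pi}\,\mathcal D. \tag{16}$$

*Proof.* It suffices to prove (16) where $Z\neq0$. Indeed, $Z$ is analytic and $Z(0)=1$, so $|Z|$ would increase just to the right of a zero, contradicting (16).

Define $d\varphi=\int_IB(\cdot,R'')$, integrating in $R''$. On $\Sigma\setminus I$ it has $a$-periods $0$ and $b$-periods $2\pi iv$. Near $I$, $\varphi$ differs from $\log[(t-t_P)/(t-t_Q)]$ by a holomorphic function. Multiplication by $e^{\alpha\varphi}$ therefore turns a section of $\mathcal N_{\xi+\alpha v}$ into a section of $\mathcal N_\xi$ on $\Sigma\setminus I$. Its value above $I$ is $e^{2\pi i\alpha}$ times its value below.

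Fix $t'$ in the interior of $I$ and a level $j\ne i$. Let $R'=(t',\lambda_j(t'))$ and $\phi=r(R')/\|r(R')\|$. Define

$$f(\zeta)=\frac1{\|r(R')\|}\sum_{t(R)=\zeta}r(R)\,e^{\alpha[\varphi(R)-\varphi(R')]}\,k_{\xi+\alpha v}(R,R').$$

Each component of the summand is a single-valued differential on $\Sigma\setminus I$ divided by $dt$. The differential is holomorphic at finite points and has at most double poles at the $\infty_a$. Hence $f$ is holomorphic off $I$, including at the branch points, and bounded at infinity. At the ends of $I$ it grows at most like the distance to the power $-\alpha$. With $\Pi(s)$ the projector on level $i$, its boundary values on $I$ obey

$$f_+(s)=f_-(s)+(e^{2\pi i\alpha}-1)\,\Pi(s)f_-(s). \tag{17}$$

The kernel $k_{\xi+\alpha v}(R,R')$ vanishes at the other points over $t'$, and there $r(R)\perp\phi$. Using (4) on the sheet of $R'$, we get

$$f_\pm(t')=\phi,\qquad \phi^\dagger f_\pm'(t')=\frac{\eta(R')}{dt},\qquad \eta=\omega\cdot\nabla\log\frac{\theta(\xi+\alpha v)}{\theta(\xi)}+\alpha\,d\varphi. \tag{18}$$

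Put $w(s)=\mathbf 1_I(s)\,\Pi(s)f_-(s)/(s-t')$, which lies in $L^2(\mathbb R;\mathbb C^N)$. The scalar function $q(\zeta)=f(\bar\zeta)^\dagger f(\zeta)$ is holomorphic off $I$ and bounded at infinity. Its endpoint singularities are integrable, since $2\alpha<1$. By (17), $\operatorname{Im}q_+=\sin(2\pi\alpha)\|\Pi f_-\|^2$ on $I$, so Cauchy's formula gives

$$q(\zeta)=q(\infty)+\frac{\sin2\pi\alpha}{\pi}\int_I\frac{\|\Pi(s)f_-(s)\|^2}{s-\zeta}\,ds.$$

The numerator vanishes to second order at $t'$. Differentiating there and using (18),

$$2\operatorname{Re}\frac{\eta(R')}{dt}=\frac{\sin2\pi\alpha}{\pi}\,\|w\|_{L^2}^2. \tag{19}$$

To bound $\|w\|$ from below, let $\pi_\pm$ be the orthogonal projections onto the Hardy spaces of the two half-planes. The function $h=(f-\phi)/(\zeta-t')$ belongs to the Hardy space in each half-plane, and $h_+-h_-=(e^{2\pi i\alpha}-1)w$. Thus $h_-=-(e^{2\pi i\alpha}-1)\pi_-w$, and on $I$

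$$\frac{\Pi(s)\phi}{s-t'}=\Pi\,(w-h_-)=\Pi\,(\pi_++e^{2\pi i\alpha}\pi_-)\,w.$$

The operator $\pi_++e^{2\pi i\alpha}\pi_-$ is unitary. With (19) this gives

$$\operatorname{Re}\frac{\eta(R')}{dt}\ge\frac{\sin2\pi\alpha}{2\pi}\int_I\frac{\|\Pi(s)\phi\|^2}{(s-t')^2}\,ds. \tag{20}$$

Now sum (20) over $j\ne i$ and integrate over $t'\in I$. The right side becomes $\mathcal D\sin(2\pi\alpha)/2\pi$. The sum of $\eta$ over all $N$ sheets is a differential on the sphere whose only poles are simple, with residues $\pm\alpha$ at $t_P,t_Q$. It therefore equals $\alpha\,d\log[(t-t_P)/(t-t_Q)]$. By (8), the left side becomes

$$-\operatorname{Re}\int_I\Big(\eta-\alpha\,d\log\frac{t-t_P}{t-t_Q}\Big)=-\operatorname{Re}\,v\cdot\nabla\log\theta(\xi+\alpha v)-2\alpha\log\kappa.$$

Here we used that $v\cdot\nabla\log\theta(\xi)$ is imaginary. The last expression is $-\frac d{d\alpha}\log|Z|$. ∎

*Proof of Theorem 4.* Let $\beta=1$. Then $Z$ is even, and real for real $\alpha$. The overlap (9) is $Z(1)$. By (5) and (11),

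$$\mathbb E_FZ(\alpha)=\mathbb E_FZ(\alpha/2)^4. \tag{21}$$

Integrating (16) gives $|Z(\frac12)|\le e^{-\mathcal D/(2\pi^2)}$. With (21), this is the upper bound in (13).

For the lower bound we iterate (21), as Regev and Stephens-Davidowitz do for gaussian sums over lattices [15]. Jensen's inequality gives

$$\mathbb E_FZ(1)\ge\big[\mathbb E_FZ(2^{-n})\big]^{4^n}.$$

Integrating (6) over $I\times I$ and using (8) shows that $(\log Z)''(0)=-\mathcal D$. Thus $Z(\alpha)=1-\alpha^2\mathcal D/2+O(\alpha^4)$. Since $\mathbb E_F$ is a finite sum, the right side tends to $\exp(-\mathbb E_F\mathcal D/2)$. Averaging over $F$ gives positivity, and Jensen's inequality with the stationarity of (1) gives the bound in (14).

Let $\beta=2$. We shift the integration torus into the complex domain, in the manner of McBryan and Spencer [16]. The numbers $\theta(\xi\pm\alpha v)$ are complex conjugates, so by Lemma 1 neither vanishes for $\xi\in\mathbb T$ and $0\le\alpha<\frac12$. In this range $\int_{\mathbb T}\mathcal P(\xi-\alpha v)\,d\xi$ does not depend on $\alpha$, since its derivative is the integral of a total derivative. By (9),

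$$|\mathcal P(\xi-\alpha v)|=|\Phi(\alpha)|\exp\Big(\frac d{d\alpha}\log|Z(\alpha)|\Big),\qquad \Phi(\alpha)=\frac{\kappa^{1-2\alpha}\,\theta(\xi+(1-\alpha)v)}{\theta(\xi-\alpha v)}.$$

We claim that $|\Phi|\le1$ on the strip $0<\operatorname{Re}\alpha<\frac12$. An imaginary change of $\alpha$ is a real translation of $\xi$. On the left edge $|\Phi|$ is therefore the modulus of an overlap, and on the right edge the numerator and denominator have equal modulus. Both are entire and bounded on the strip. The denominator has no zeros inside, so its inner factor could only come from masses at $\pm i\infty$. These are absent, because compactness of $\mathbb T$ bounds it away from zero on the midline. The denominator is thus an outer function, and the claim follows from Smirnov's maximum principle [17].

Taking $\alpha=\frac14$ and using (16) gives (15). ∎

We come to large $N$. For bulk levels, the scaled parameter of [1,2] is comparable to $\sqrt N\,x$.

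**Theorem 5.** *For each $\delta>0$ there are $c,C>0$, independent of $N$, such that for the process (1), all $\delta N\le i\le(1-\delta)N$ and all $0\le x\le\pi/2$,*

$$|p_i(x)|\le C\exp\big[-c(\sqrt N x)^{2/3}\big]\quad(\beta=1,2),\qquad p_i(x)\ge\exp(-C\sqrt N x)\quad(\beta=1). \tag{22}$$

We use one known fact about the spectrum. For $\beta=1,2$, an unfolded bulk gap with fixed index converges in law to the Gaudin distribution, uniformly in the index [18]. In particular, the median of $N(E_{k+1}-E_k)$ lies between two positive constants.

**Lemma 2.** *Let $\delta N/2\le k<k+m\le(1-\delta/2)N$ and $s=E_{k+m}-E_k$. There is $C_0=C_0(\delta)$ such that*

$$\Pr(s>C_0m/N)\le e^{-m/2},\qquad \overline{s^{-3/2}}\le C_0\,(N/m)^{3/2}.$$

*Proof.* We use log-concavity of higher order, a notion due to Bobkov [19]. Put $a=(m+1)/2$. In a direction $y$, the Hessian of minus the log-density of the ordered levels is at least

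$$\sum_{j<l}\frac{(y_l-y_j)^2}{(E_l-E_j)^2}\ge a\,\frac{(y_{k+m}-y_k)^2}{s^2}.$$

Here we kept only the pairs in $[k,k+m]$ that contain $k$ or $k+m$. The joint density divided by $s^a$ is therefore log-concave. By Prékopa's theorem, the density $\varrho(s)$ is $s^a$ times a log-concave function.

Let $s_*$ be the mode of $\varrho$. Then $(\log\varrho)'\le a(1/s-1/s_*)$ for $s>s_*$, and the reverse inequality holds for $s<s_*$. The first gives $\Pr(s>(2+2u)s_*)\le e^{-au}$ for $u\ge0$. The second, with $\varrho(s_*/2)\le2/s_*$, gives $\varrho(s)\le7s/s_*^2$ for $s\le s_*/2$.

It follows that the mean, the median and $(\overline{s^{-3/2}})^{-2/3}$ are all within absolute constant factors of $s_*$. For $m=1$ the median is of order $1/N$. Means of consecutive gaps add, so $s_*$ is of order $m/N$ for every $m$. Both bounds follow. ∎

*Proof of Theorem 5.* We begin with the lower bound. The matrix $\partial_xH(x)$ is independent of $H(x)$ and has the same law. First-order perturbation theory, Jensen's inequality and Lemma 2 give

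$$\overline{\|\partial_x\psi_i\|^{3/2}}\le N^{-3/4}\sum_{j\ne i}\overline{|E_j-E_i|^{-3/2}}\le CN^{3/4}.$$

Terms with $j$ outside the range of Lemma 2 are bounded by the last term inside it. Also,

$$1-|\langle\psi_i(y)|\psi_i(0)\rangle|^2\le\min\Big\{1,\Big(\int_0^y\|\partial_x\psi_i\|\,dx\Big)^{3/2}\Big\}.$$

By stationarity, $1-o_i(y)\le C\min\{1,(\sqrt Ny)^{3/2}\}$. The integral in (14) is therefore at most $C\sqrt N x$.

For the upper bound we first show that, for $0<y\le\pi/2$,

$$\Pr\big(|\langle\psi_i(y)|\psi_i(0)\rangle|^2>\tfrac12\big)\le Ce^{-cNy^2}. \tag{23}$$

Write $H(y)$ in a basis that depends only on $H_1$ and begins with $\psi_i(0)$. Let $\mu_j$ be the ordered eigenvalues of the complementary minor, and $g_j$ the components of the off-diagonal column in its eigenbasis. The $g_j$ are independent centered gaussians of variance $\sin^2y/N$. By the eigenvalue equation and interlacing,

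$$|\langle\psi_i(y)|\psi_i(0)\rangle|^{-2}=1+\sum_j\frac{|g_j|^2}{(\mu_j-E_i(y))^2}\ge1+\frac{\sum_{j=i}^{i+m-1}|g_j|^2}{(E_{i+m}(y)-E_i(y))^2}.$$

Outside an event of probability $2e^{-cm}$, the last numerator is at least $m\sin^2y/(2N)$ and the denominator is at most $(C_0m/N)^2$. Take $m=\lfloor c'N\sin^2y\rfloor$ with $c'=\min\{\delta/2,\,1/(2C_0^2)\}$. The fraction is then at least one. This proves (23), which is trivial when $m=0$.

Let $L=\sqrt N x$, which we may assume to be at least $8$, and let $b=L^{1/3}/\sqrt N\le x/4$. Take $[x_0,x_1]=[-x/2,x/2]$. Restrict the measure $dy\,dy'/\sin^2(y-y')$ in (12) to $|y-y'|\ge b$. Its total mass is at least $x/(2b)=L^{2/3}/2$.

By (23) and Markov's inequality, the pairs with squared overlap above $\frac12$ carry more than half of this mass with probability at most $2Ce^{-cL^{2/3}}$. Otherwise $\mathcal D\ge L^{2/3}/8$. Averaging the upper bound in (13), or (15), over $F$ gives the upper bound in (22). ∎

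In summary, the level diagram of the two-matrix process determines the law of its eigenfunctions, through Haar measure when time reversal is broken and through the weight $\theta^4$ when it is conserved. As a result, the bulk projection correlator decays faster than any power of the scaled parameter. In the orthogonal case it stays positive and decays no faster than exponentially. We have not evaluated the remaining average over level diagrams in closed form, nor treated other gaussian processes. The exponent $2/3$ is probably not sharp: a bound $\Pr(\mathcal D\le cL)\le Ce^{-cL}$ would, by Theorem 4, replace it by $1$.
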